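# Mixed liner fleets without a common schedule: a tight asymptotic bound on the cost of weekly calls

Claude

*Autonomous unpublished manuscript*

Ships that burn different fuels have different economic speeds. The fleet deployment model of Zhuge et al. nevertheless puts all ships of a route on one schedule, although a weekly service only needs some ship to call at each port at the same time each week. We study the model under this weaker requirement. Our results concern *regular* instances: the ship types on a route have comparable round-trip times, each leg takes at least a fixed fraction of a round trip, and economic speeds stay a fixed margin below the speed limit. Suppose there are $m$ ship types and each route needs on the order of $n$ ships or more, with $n$ large. We construct a plan whose cost is within a factor $1+O(\min\{m,\sqrt n\}/n^2)$ of a lower bound given by a concave program with one variable per route. This order is best possible for every $m\ge2$. Once the concave program is solved, the construction takes expected time polynomial in the numbers of ships and types. With a common schedule and the cubic fuel law, regular instances can cost 24% more. If emission costs may vary by route and leg, the common-schedule model is also NP-hard to approximate within some constant factor, however large $n$ is.

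*Key words:* Fleet deployment; speed optimization; heterogeneous fleet; periodic scheduling; discrepancy

## 1. Introduction

Sulfur limits and carbon pricing have left liner companies with ships that face very different costs per unit of energy. A scrubber ship burning cheap fuel should sail faster than a methanol ship, and the two should divide their time differently between regulated and unregulated legs. Customers and terminals, meanwhile, expect one call a week at a fixed time.

Zhuge et al. optimize deployment and speeds for such a fleet, and they identify two obstacles. The number of deployment plans grows rapidly with the number of ship types, and ships that share a route must compromise on speed. Both obstacles are tied to one modeling rule, under which all ships of a route spend the same time on each leg. Weekly calls do not force this rule. A fast ship can overtake a slow one at sea and take the earlier berth slot, and every port still sees one call a week.

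This raises a basic question. If only the weekly calls are required, how close can a mixed fleet come to the cost of letting every ship sail at its own economic speed? We answer it, up to constant factors, for regular instances with large routes.

First, we solve the underlying timetabling problem. On a route with about $n$ ships of $m$ types, all weekly slots at all ports can be filled so that the mean squared deviation of leg times from their targets is $O(\min\{m,\sqrt n\})$. Some fleets admit nothing better (Propositions 3 and 4). Random starting times give the bound $O(m)$. The main work lies in the bound $O(\sqrt n)$, which holds even if all ships are different, and in the matching lower bound.

Second, we turn this into a deployment algorithm for a whole network (Theorem 1). It uses one price per route and one linear program, and it enumerates no plans. Its relative gap to a lower bound on all plans is $O(\min\{m,\sqrt n\}/n^2)$, and no method has a smaller worst-case order. The worst-case cost of weekly regularity thus grows with the number of technologies only until $m$ reaches $\sqrt n$, and then stays of order $n^{-3/2}$.

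Third, we show that neither conclusion survives the common-schedule rule (Theorem 2). The rule can cost a constant fraction of the fuel bill. With emission costs that vary by route and leg, it also makes the problem hard to approximate.

These results are asymptotic, and their constants are not computed. They do not cover routes with many short legs or fleets sailing at top speed. Section 2 reviews related work, Section 3 states the models, and Section 4 presents the results. Section 5 gives a ten-ship example and Section 6 concludes. All proofs are in the appended Electronic Companion.

## 2. Literature review

Three lines of work are relevant: fleet deployment, periodic scheduling, and discrepancy.

In fleet deployment, Wang and Meng (2012) optimize speeds over a liner network, and Wang and Wang (2016) give a polynomial-time algorithm for routes that share identical ships. Wang and Wang (2021) select, sequence and schedule heterogeneous ships on one route by mixed-integer programming. Zhuge et al. treat a network with $m$ types under sulfur and carbon rules. They show that at most $m-1$ routes need to be mixed, and they combine an enumeration of the mixed routes with Benders decomposition. We use their cost model. In the different setting of patrolling a circle, overtaking is known to beat a common speed (Dumitrescu et al. 2014, Haeupler et al. 2019).

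In periodic scheduling, one resource serves recurring tasks, which corresponds to a route with one port. Our squared deviation is then the objective of the response time variability problem, except that we leave the cycle length free. Corominas et al. (2007) prove that problem NP-hard and solve it for two task types. Tijdeman (1980) keeps each task's count of visits within one of its target, which still allows gap errors of order $n$. Pinwheel scheduling bounds the largest gap (Kawamura 2024). For periods of order $n$, Gąsieniec et al. (2024) keep each gap at most $O(\sqrt n)$ above its target, and a recent preprint (arXiv:2612.50834) shows that the density slack needed in the worst case is not $O(1/n)$. A bound on the largest gap leaves short gaps free, and short gaps are the ones that burn fuel. We know of no earlier tight worst-case order for the squared deviation, even with one port.

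In discrepancy, Hrubeš (2019) shows that runners on a circle with $k$ distinct constant speeds must at some time be out of balance by order $\sqrt k$, and that random starting points nearly attain this. Our bound for few types uses the same standard random-start idea. Our lower bound has to allow changes of speed, and our upper bound exploits them. Lemma 2 borrows the principle of moving in the kernel of a few constraints from Beck and Fiala (1981), and the small-step walk from Bansal (2010) and Lovett and Meka (2015). The rounding of ship numbers follows Shmoys and Tardos (1993).

**Table 1** Closest earlier results

| Study | Ports | Types | Common schedule | Result |
|---|---|---|---|---|
| Wang and Wang (2016) | Several | One | Yes | Exact, polynomial time |
| Zhuge et al. | Several | Any | Yes | Exact, by enumeration |
| Corominas et al. (2007) | One | Any | No | NP-hard; two types solved |
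| Gąsieniec et al. (2024) | One | Any | No | Gaps at most $O(\sqrt n)$ above target |
| This paper (regular instances) | Several | Any | No | Worst-case mean squared deviation $\Theta(\min\{m,\sqrt n\})$, $m\ge2$ |

## 3. Model formulation

Time is measured in weeks. We use the following notation.

**Sets**

- $I$: ship types, with $m=|I|$
- $R$: routes
- $L_r$: ports of call of route $r$, in cyclic order; leg $l$ leads from port $l$ to the next port

**Parameters**

- $Q_i$: number of type-$i$ ships
- $c_i^{\rm fix}\ge0$: weekly fixed cost of a deployed type-$i$ ship
- $V^{\max}$: speed limit
- $b>1$: exponent of speed in fuel use per mile; $b=2$ is the cubic law
- $p_{rl}$: time spent in port $l$ of route $r$
- $h_{irl}(t)$: least fuel and carbon cost of a type-$i$ ship on leg $l$ of route $r$, when $t$ weeks separate its arrivals at the two ends

As in Zhuge et al., the ship divides its sailing time $t-p_{rl}$ optimally between the parts of the leg inside and outside emission control areas. The function $h_{irl}$ is infinite when the speed limit makes $t$ infeasible. Elsewhere it is continuous and strictly convex, and it decreases to zero. When the speed limit does not bind, the optimal division is proportional and
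$$h_{irl}(t)=\kappa_{irl}\,(t-p_{rl})^{-b},$$
where $\kappa_{irl}>0$ collects distances, fuel prices and carbon costs. Carbon costs in that model may depend on the type, the route and the leg, so any positive coefficients can occur.

A *service* on a route gives each port $l$ a set of weekly slots $\phi_l+\mathbb Z$. Each deployed ship visits the ports in cyclic order forever. Every arrival occurs at a slot, and every slot receives exactly one arrival. The itineraries repeat with some integer period $P$, which may be arbitrarily large.

A *plan* consists of one service per route and uses at most $Q_i$ ships of type $i$ in total. Its cost is the fixed cost of the deployed ships plus the average leg cost per week. We compare two models.

**[M1]** Minimize the cost over plans in which all ships of a route always take the same time on a given leg.

**[M2]** Minimize the cost over all plans.

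Model [M1] is that of Zhuge et al. We write $\mathrm{Opt}_1$ and $\mathrm{Opt}_2$ for the two infima, so that $\mathrm{Opt}_2\le\mathrm{Opt}_1$.

## 4. Solution method

We first bound the cost of every plan by pricing round trips. We then construct timetables that nearly attain the bound and show that the remaining gap is unavoidable. We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ that depends only on $b$ and on the regularity parameter $\gamma$ defined below.

### 4.1. Model properties

Suppose each round trip on route $r$ earns a price $\mu_r>0$. The best weekly profit of a type-$i$ ship there, before fixed costs, is
$$f_{ir}=\max_{t}\ \frac{\mu_r-\sum_l h_{irl}(t_l)}{\sum_l t_l}.\tag{1}$$
The maximizer is unique (EC.1). We call its entries the *economic leg times* $\tau_{irl}$ and put $a_{ir}=\sum_l\tau_{irl}$. A round trip with leg times $t$ has *excess*
$$\Delta_{ir}(t)=\sum_l h_{irl}(t_l)+f_{ir}\sum_l t_l-\mu_r\ \ge 0 .$$
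Let $\lambda_i=\max\{0,\max_r(f_{ir}-c_i^{\rm fix})\}$. Each $f_{ir}$ is convex in $\mu_r$, so the following problem is concave:
$$\textbf{[M3]}\qquad B^*=\sup_{\mu>0}B(\mu),\qquad B(\mu)=\sum_r\mu_r-\sum_iQ_i\lambda_i .$$

**Proposition 1.** *(i) Let a plan deploy $q_{ir}$ type-$i$ ships on route $r$, and let $\bar\Delta_r$ be the mean excess of its round trips there. For every $\mu>0$, its cost equals*
$$B(\mu)+\sum_i\lambda_i\Big(Q_i-\sum_rq_{ir}\Big)+\sum_{i,r}(\lambda_i+c_i^{\rm fix}-f_{ir})\,q_{ir}+\sum_r\bar\Delta_r .\tag{2}$$
*All terms of the three sums are nonnegative, so $B^*\le\mathrm{Opt}_2$.*

*(ii) A vector $\mu>0$ solves [M3] if and only if there are real numbers $q^*_{ir}\ge0$ with*
$$\sum_rq^*_{ir}\le Q_i\quad(i\in I),\qquad \sum_i q^*_{ir}/a_{ir}=1\quad(r\in R),$$
*at which the first two sums in (2) vanish.*

*Proof.* See EC.1. □

**Definition.** Let $0<\gamma<1$. An instance is *$\gamma$-regular with route sizes $n_r$* if there is a pair $(\mu,q^*)$ as in Proposition 1(ii) such that, whenever $q^*_{ir}>0$:

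- every leg has economic sailing time $\tau_{irl}-p_{rl}\ge\gamma n_r$;
- the economic round-trip time satisfies $a_{ir}\le n_r/\gamma$;
- all economic speeds are at most $(1-\gamma)V^{\max}$.

Route $r$ then has at most $\gamma^{-2}$ legs, and $q^*$ gives it between $\gamma n_r$ and $n_r/\gamma$ ships.

**Proposition 2.** *In a $\gamma$-regular instance, $\sum_r\mu_r\lesssim B^*$. If $q^*_{ir}>0$ and $|t_l-\tau_{irl}|\le\gamma^2n_r/2$ for all $l$, then $t$ respects the speed limit and*
$$\Delta_{ir}(t)\lesssim\frac{\mu_r}{n_r^2}\sum_l(t_l-\tau_{irl})^2 .$$

*Proof.* See EC.1. □

### 4.2. Timetables for a single route

By Proposition 2, the cost of a service is governed by squared deviations from the economic times. Consider one route on which ship $k$ has target leg times $\tau_{kl}$ and target round-trip time $a_k=\sum_l\tau_{kl}$. The fleet is *balanced* if $\sum_k1/a_k=1$, which means that it supplies one call a week on average. For a service that uses all these ships, let $D$ be the mean of $\sum_l(t_l-\tau_{kl})^2$ over all round trips.

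**Proposition 3.** *Let $n$ be sufficiently large in terms of $\gamma$. Suppose a balanced fleet has $\tau_{kl}\ge\gamma n$, $a_k\le n/\gamma$, and at most $m$ distinct target vectors. Then it has a service with*
$$D\lesssim\min\{m,\sqrt n\},$$
*in which every leg time is within $O(n^{0.95})$ of its target. The service can be found in expected time polynomial in $n$.*

*Proof.* See EC.2 and EC.3. □

The construction lets each ship follow its targets on a slightly adjusted clock. At each port, the calls are then moved to the weekly slots in order of arrival. To choose the clocks, we replace each ship's position by a wide Gaussian distribution and shrink it in stages, with displacements whose effects cancel at all ports. Displacements that cannot be cancelled are retried on shorter time windows, which offer more freedom but need larger changes of speed. The two costs balance at $\sqrt n$.

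This balance is not an artifact of the method.

**Proposition 4.** *For every $m\ge2$ and every sufficiently large integer $n$, there is a balanced fleet with at most $m$ distinct round-trip targets, all in $[0.4n,n]$, that has the following property. Take any service with no round trip shorter than $n/10$, and let $d$ denote the duration of a round trip minus its target. Then the mean of $\min\{d^2,n|d|\}$ over round trips is $\gtrsim\min\{m,\sqrt n\}$.*

*Proof.* See EC.4. □

### 4.3. Price-based deployment algorithm

The algorithm has three steps.

1. Solve [M3] to obtain $\mu$ and $q^*$.
2. Round $q^*$ to integers $q$ by the linear program in EC.5. This keeps each $\vartheta_r=\sum_iq_{ir}/a_{ir}$ within $O(1/n_r)$ of one.
3. On each route, apply Proposition 3 to the targets $\vartheta_r\tau_{irl}$.

**Theorem 1.** *Fix $b>1$ and $0<\gamma\le1/5$. There is a constant $C$ such that the following holds for all sufficiently large integers $n$.*

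*(i) Take a $\gamma$-regular instance with $m$ types and all $n_r\ge n$. From its pair $(\mu,q^*)$, Steps 2 and 3 produce a plan of cost at most*
$$\Big(1+C\,\frac{\min\{m,\sqrt n\}}{n^2}\Big)B^*$$
*in expected time polynomial in $m$ and $\sum_rn_r$.*

*(ii) For every $m\ge2$, there is a $\gamma$-regular instance with one route of size $n$ and at most $m$ types, differing only in fuel price, in which every plan costs at least*
$$\Big(1+\frac1C\,\frac{\min\{m,\sqrt n\}}{n^2}\Big)B^* .$$

*Proof.* See EC.5. □

Since $B^*\le\mathrm{Opt}_2\le\mathrm{Opt}_1$, the plan in part (i) costs at most $1+Cn^{-3/2}$ times the optimum of either model, for any numbers of types and routes.

### 4.4. Effect of the common schedule

**Theorem 2.** *Let $b=2$ and $\gamma=1/5$.*

*(i) For every sufficiently large even $n$, there is a $\gamma$-regular instance with one route of size $n$ and two types, with fuel prices in the ratio $1:3$, such that $\mathrm{Opt}_1\ge1.24\,\mathrm{Opt}_2$.*

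*(ii) There is an absolute constant $\varepsilon>0$ such that, for every positive multiple $n$ of three, it is NP-hard to approximate $\mathrm{Opt}_1$ within a factor $1+\varepsilon$ on $\gamma$-regular instances with two legs per route and all $n_r=n$. Here $m$ is part of the input, and costs may depend on the type, route and leg.*

*Proof.* See EC.6. □

## 5. Numerical illustration

Overtaking can already pay on a route of ordinary size. Take two ports 12,000 nm apart, half a week in each port, $b=2$, and a speed limit of 23 knots. Deploy four ships with fuel price $1$ and six with fuel price $\zeta$.

With a common schedule, each leg takes five weeks including port time, and all ships sail at 15.9 knots. Alternatively, give the even weeks at both ports to the four ships and the odd weeks to the other six. The first group takes four weeks per leg, at 20.4 knots, and the second takes six weeks, at 13.0 knots. Each port still receives one call a week. The ratio of the second fuel bill to the first is
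$$\frac{0.5/3.5^2+0.5\,\zeta/5.5^2}{(0.4+0.6\,\zeta)/4.5^2}.$$

**Table 2** Fuel cost with overtaking, relative to the common schedule

| Price ratio $\zeta$ | 1.3 | 1.6 | 2 | 3 |
|---|---|---|---|---|
| Relative cost | 1.069 | 1.002 | 0.935 | 0.832 |

This service is worse than the common schedule for small price differences, and it saves 16.8% at a price ratio of three. Its transit times alternate from week to week. It also shifts work to the ships with cheaper fuel, so emissions can rise if that fuel is the dirtier one.

## 6. Conclusions

On large regular routes, weekly fixed-time calls cost a mixed fleet very little. The worst-case relative gap to the price bound is of order $\min\{m,\sqrt n\}/n^2$ for $m\ge2$, and a plan within this gap can be built without enumerating deployments. The constant-factor loss and the hardness of approximation in Theorem 2 come from the common schedule.

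Three cases remain open: routes with many short legs, binding speed limits, and contractual limits on transit times. Each restricts overtaking, and each is likely to need a stronger bound than [M3].

## References

Bansal, N., 2010. Constructive algorithms for discrepancy minimization. Proceedings of FOCS 2010, 3–10.

Beck, J., Fiala, T., 1981. "Integer-making" theorems. Discrete Applied Mathematics 3, 1–8.

Corominas, A., Kubiak, W., Moreno Palli, N., 2007. Response time variability. Journal of Scheduling 10, 97–110.

Dumitrescu, A., Ghosh, A., Tóth, C.D., 2014. On fence patrolling by mobile agents. arXiv:1401.6070.

Gąsieniec, L., Jurdziński, T., Klasing, R., Levcopoulos, C., Lingas, A., Min, J., Radzik, T., 2024. Perpetual maintenance of machines with different urgency requirements. Journal of Computer and System Sciences 139, 103476.

Haeupler, B., Kuhn, F., Martinsson, A., Petrova, K., Pfister, P., 2019. Optimal strategies for patrolling fences. Proceedings of ICALP 2019. arXiv:1809.06727.

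Hrubeš, P., 2019. On the distribution of runners on a circle. arXiv:1906.02511.

Kawamura, A., 2024. Proof of the density threshold conjecture for pinwheel scheduling. Proceedings of STOC 2024. arXiv:2606.27104.

Lovett, S., Meka, R., 2015. Constructive discrepancy minimization by walking on the edges. SIAM Journal on Computing 44, 1573–1582.

Petrank, E., 1994. The hardness of approximation: Gap location. Computational Complexity 4, 133–157.

Pinwheel density for large minimum periods and Bamboo Garden Trimming. Preprint, arXiv:2612.50834.

Schrijver, A., 2003. Combinatorial Optimization: Polyhedra and Efficiency. Springer.

Shmoys, D.B., Tardos, É., 1993. An approximation algorithm for the generalized assignment problem. Mathematical Programming 62, 461–474.

Wang, S., Meng, Q., 2012. Sailing speed optimization for container ships in a liner shipping network. Transportation Research Part E 48, 701–714.

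Wang, S., Wang, X., 2016. A polynomial-time algorithm for sailing speed optimization with containership resource sharing. Transportation Research Part B 93, 394–405.

Wang, Y., Wang, S., 2021. Deploying, scheduling, and sequencing heterogeneous vessels in a liner container shipping route. Transportation Research Part E 151, 102365.

Zhuge, D., Wu, J., Zhen, L., Wang, S., Wang, Y. Liner fleet deployment and speed optimization under emission reduction technologies. PolyU Institutional Research Archive, 10397/119114.

# Electronic Companion

## EC.1. Proofs of Propositions 1 and 2

The ratio in (1) is positive when all leg times are large, and it is at most $\mu_r/\sum_lt_l$. Its maximum is therefore attained in a compact set, which can be chosen locally uniformly in $\mu_r$. The maximizers are the zeros of the strictly convex function $\Delta_{ir}\ge0$, so there is only one. By Danskin's envelope theorem, $f_{ir}$ is differentiable in $\mu_r$ with derivative $1/a_{ir}$.

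*Proposition 1(i).* A round trip of duration $g$ costs $\mu_r-f_{ir}g+\Delta_{ir}$. Exactly $P$ round trips start in one period, and those of each ship last $P$ weeks in total. Route $r$ thus costs
$$\mu_r+\sum_i(c_i^{\rm fix}-f_{ir})q_{ir}+\bar\Delta_r$$
per week. Summing over routes gives (2).

*Proposition 1(ii).* The vector $\mu$ is optimal exactly when zero is a supergradient of $B$. A subgradient of $\lambda_i$ is a convex combination of the gradients of the terms that attain its maximum. Let $q^*_{ir}$ be $Q_i$ times the weight of route $r$ in this combination. The optimality condition becomes the stated one.

*Proposition 2.* The allowed change multiplies each sailing time by a factor between $1-\gamma/2$ and $1+\gamma/2$. The speed limit remains slack, so the power formula for $h_{irl}$ holds throughout this range. Put $H_{ir}=\sum_lh_{irl}(\tau_{irl})=\mu_r-f_{ir}a_{ir}\le\mu_r$. On this range,
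$$h_{irl}''(t)=\frac{b(b+1)\,h_{irl}(t)}{(t-p_{rl})^2}\lesssim\frac{\mu_r}{n_r^2}.$$
The function $\Delta_{ir}$ and its gradient vanish at the economic times, so Taylor's theorem gives the quadratic bound.

The vanishing gradient also gives $f_{ir}=b\,h_{irl}(\tau_{irl})/(\tau_{irl}-p_{rl})\le bH_{ir}/(\gamma n_r)$. Hence $\mu_r\le(1+b/\gamma^2)H_{ir}$. By Proposition 1(ii),
$$B^*=\sum_{i,r}c_i^{\rm fix}q^*_{ir}+\sum_{i,r}\frac{q^*_{ir}}{a_{ir}}H_{ir}\gtrsim\sum_r\mu_r.\qquad\square$$

## EC.2. Two lemmas

Let $\psi(x)=x-\lfloor x\rfloor-\frac12$. The first lemma moves irregular calls to weekly slots.

**Lemma 1.** *Let $P$ be a positive integer, and let $T$ satisfy $T(t+P)=T(t)+P$. Let $g_1,\dots,g_J$ be $C^1$ functions with positive derivatives. Suppose each $g_j(t+P)-g_j(t)$ is an integer constant and $\sum_jg_j-T$ is constant. Say that stream $j$ calls whenever $g_j(t)\in\mathbb Z$, and put $S=\sum_j\psi(g_j)$.*

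*Then the calls can be matched $P$-periodically with the points of a set $\phi+\mathbb Z$, so that a call at time $t$ goes to a point $T(t)-y$ with $|y|\le\sup|S|$. Over one period,*
$$\sum_{\rm calls}y^2\le\int_0^PS^2\,T'\,dt .$$

*Proof.* The function $T-S$ differs from $\sum_j\lfloor g_j\rfloor$ by a constant, so it is a step function that rises by one at each call. Treat simultaneous calls one after another, in order of $j$. Send each call to the midpoint of its unit step. These midpoints form a set $\phi+\mathbb Z$.

At a call, $S$ falls from $y+\frac12$ to $y-\frac12$. Between calls, $S'=T'$. Since $S^3/3$ is periodic, $\int_0^PS^2T'\,dt=\sum(y^2+\frac1{12})$. □

The second lemma exchanges variance for displacements whose effects nearly cancel.

**Lemma 2.** *Let $W$ be a $d$-dimensional subspace of a real Hilbert space $\mathcal H$, and let $\delta>0$. For finitely many indices $j$, let $c_j^0>0$, with $\sum_jc_j^0\le A$. Let $F_j:\mathbb R\times[0,c_j^0]\to\mathcal H$ be smooth, with*
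$$F_j(0,c_j^0)=0,\qquad\partial_cF_j=\tfrac12\partial_\xi^2F_j,\qquad \operatorname{dist}(\partial_\xi F_j(\xi,c),W)\le\delta\quad\text{for }|\xi|\le2\sqrt A .$$
*Then there are pairs $(\xi_j,c_j)$, with at most $2d$ of the $c_j$ positive, such that*
$$\sum_j\xi_j^2\le4A,\qquad\Big\|\sum_jF_j(\xi_j,c_j)\Big\|\le3\delta\sqrt A .$$

*Proof.* Fix a small $\eta>0$. Start from $\xi=0$ and $c=c^0$, and track
$$\Phi=\Big\|\sum_jF_j(\xi_j,c_j)\Big\|^2+\delta^2|\xi|^2 .$$

Suppose $N>2d$ indices have $c_j\ge\eta^2$. For $z\in\mathbb R^N$ indexed by them, put $Gz=\sum_jz_j\partial_\xi F_j$. The vectors $z$ with $Gz\perp W$ form a subspace of dimension more than $N/2$. On it, $\|Gz\|^2$ agrees with $\operatorname{dist}(Gz,W)^2$, a positive semidefinite form of trace at most $N\delta^2$. Hence some unit vector $z$ has $\|Gz\|^2\le2\delta^2$.

Replace $\xi$ by $\xi\pm\eta z$ and each $c_j$ by $c_j-\eta^2z_j^2$. The equation for $F_j$ cancels the terms of order $\eta^2$, so $\sum_jF_j$ changes by $\pm\eta Gz+O(\eta^3)$. With the better sign, $\Phi$ rises by at most $3\delta^2\eta^2+O(\eta^3)$.

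Each step lowers $\sum_jc_j$ by $\eta^2$, so there are at most $A/\eta^2$ steps. For small $\eta$, induction gives $\Phi\le4\delta^2A$ throughout. In particular $|\xi|^2\le4A$, so the hypothesis applies at every step. At the end, set each $c_j<\eta^2$ to zero. This changes $\sum_jF_j$ by $O(\eta^2)$. □

## EC.3. Proof of Proposition 3

There are $L\le\gamma^{-2}$ ports and at most $n/\gamma$ ships. Write $\theta_{kl}=\tau_{k1}+\dots+\tau_{k,l-1}$.

We will round frequencies as follows. Given an integer $P$ and frequencies $\gtrsim1/n$ that sum to one, round each up or down to a multiple of $1/P$ while keeping the sum. Then rescale the leg targets to match. Each target changes by $O(n^2/P)$.

### Few types: $m\le\sqrt n$

Let type $i$ have $q_i$ ships and frequency $\alpha_i=q_i/a_i$. Round the $\alpha_i$ with $P=\lceil n^2\rceil$. Take independent uniform $U_i\in[0,1]$, and at port $l$ use the streams
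$$g_{il}(t)=\alpha_i(t-\theta_{il})+U_i .$$
Assign the call with $g_{il}=z$ to ship $z\bmod q_i$ of type $i$. Every ship then meets its targets exactly.

Apply Lemma 1 at each port with $T(t)=t$. We have $|S_l|\le m/2$ and $\mathbb E\,S_l(t)^2\le m/12$. With probability at least one half, $\sum_l\int_0^PS_l^2\le LPm/6$, and we resample until this holds. Each leg time changes by the difference of two values of $y$. Thus $D\lesssim m$, and every deviation is $O(m)$. The itineraries repeat after a multiple of $P$.

### Many types: $m>\sqrt n$

Let $P$ be the power of two with $n^{15/8}\le P<2n^{15/8}$, and round the frequencies $1/a_k$. The targets change by $O(n^{1/8})$, which is within the required bounds. Let $\|\cdot\|$ be the $L^2$ norm on $\mathbb R/P\mathbb Z$ with Lebesgue measure.

**Step 1: Reduction to clock corrections.** We seek $P$-periodic $C^2$ functions $Y_k$. They define
$$g_{kl}(t)=\frac{t+Y_k(t)-\theta_{kl}}{a_k},\qquad S_l=\sum_k\psi(g_{kl}).$$
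It suffices to obtain
$$\sum_k\|Y_k'\|^2\lesssim\frac P{\sqrt n},\qquad\sup|Y_k'|\lesssim n^{-1/16}\log^2n,\qquad\|S_l\|^2\lesssim P\sqrt n .\tag{3}$$

To see this, apply Lemma 1 at each port with $T(t)=t+\bar Y(t)$, where $\bar Y=\sum_kY_k/a_k$. For large $n$ we have $\frac12\le T'\le\frac32$. Suppose ship $k$ makes consecutive calls at times $t<t'$ before the calls are moved. Then $t'-t\lesssim n$. After the move, this leg deviates from its target by
$$-[Y_k(t')-Y_k(t)]+[\bar Y(t')-\bar Y(t)]+y-y' .$$

Sum the squares over all legs in one period. By the Cauchy–Schwarz inequality, the first brackets contribute $\lesssim n\sum_k\|Y_k'\|^2$. The second brackets contribute $\lesssim n^2\|\bar Y'\|^2$, and $\|\bar Y'\|^2\le\sum_k\|Y_k'\|^2/a_k$ by convexity. The remaining terms contribute $\lesssim\sum_l\|S_l\|^2$. The total is $\lesssim P\sqrt n$, so $D\lesssim\sqrt n$.

The function $S_l$ rises at rate at most $\frac32$ and jumps only downward. If $|S_l|$ reaches a value $X$, it therefore exceeds $X/2$ on an adjacent interval of length $X/3$. Since $X\lesssim n$, this interval is shorter than $P$. Hence $\sup|S_l|\lesssim(P\sqrt n)^{1/3}\lesssim n^{19/24}$. Together with (3), this bounds every deviation by $O(n^{0.95})$.

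**Step 2: Smoothing.** For a standard normal variable $Z$, put
$$s_k(u,v)=\mathbb E\,\psi\Big(\frac{u+\sqrt vZ}{a_k}\Big)=-\sum_{j\ge1}e^{-2\pi^2j^2v/a_k^2}\,\frac{\sin(2\pi ju/a_k)}{\pi j}.$$
Then $\partial_vs_k=\frac12\partial_u^2s_k$. For a scale $\sigma\ge1$, let $\rho=\min\{\sigma/n,n/\sigma\}$. There is an $a_k$-periodic function $\Omega_k$, with mean square $\lesssim\rho$, such that
$$|\partial_u^js_k(u,v)|\le\sigma^{-j}\,\Omega_k(u)\qquad(1\le j\le5,\ \ \sigma^2\le v\le4\sigma^2).\tag{4}$$

For $\sigma>n$, the series shows that a constant $\Omega_k\lesssim n/\sigma$ works. For $\sigma\le n$, note that $\partial_us_k$ equals $1/a_k$ minus the sum of the normal densities of variance $v$ centered at the points of $a_k\mathbb Z$. We can then take $\Omega_k$ to be a constant multiple of
$$\sigma/a_k+\sum_{z\in\mathbb Z}\exp\big(-(u-za_k)^2/(16\sigma^2)\big).$$
This function is $\lesssim1$ and has mean $\lesssim\sigma/n$.

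We maintain functions $Y_k(t)$ and variances $v_k(t)$, and we track the vector $\tilde S=(\tilde S_l)_l$ given by
$$\tilde S_l(t)=\sum_ks_k\big(t+Y_k(t)-\theta_{kl},\,v_k(t)\big).$$
Let $\sigma_0$ be the least power of two above $n\log n$. Initially $Y_k=0$ and $v_k=4\sigma_0^2$, so the series gives $|\tilde S_l|\lesssim1$. We run one *phase* for each $\sigma=\sigma_0,\sigma_0/2,\dots,1$. Phase $\sigma$ lowers every $v_k$ from the constant $4\sigma^2$ to the constant $\sigma^2$.

**Step 3: Windows.** Let $\Lambda$ be the sixfold convolution of the indicator of $[0,1]$. It is supported on $[0,6]$ and satisfies
$$\sum_{z\in\mathbb Z}\Lambda(t-z)=1,\qquad\Lambda(t)=\frac1{32}\sum_{j=0}^6\binom6j\Lambda(2t-j).\tag{5}$$
It is $C^4$, is positive inside its support, and equals a multiple of a fifth power near each end. Hence $\beta=\sqrt\Lambda$ is $C^2$. For a power of two $w\le P/8$, let $\beta_{wz}(t)=\beta(t/w-z)$ on the circle, with $z$ taken modulo $P/w$.

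Let $w_*$ be the least power of two that is at least $\sigma\sqrt{n/\rho}$. Then $\max\{n,\sigma\}\le w_*\lesssim\sigma_0^{3/2}$, so $w_*\le P/8$ for large $n$. Phase $\sigma$ has one *stage* for each width $w=P/8,P/16,\dots,w_*$. During that stage,
$$v_k=\sigma^2+\sum_zc_{kz}\,\beta_{wz}^2,\qquad0\le c_{kz}\le3\sigma^2 .$$
Call the pair $(k,z)$ *active* if $c_{kz}>0$. The phase starts with all $c_{kz}=3\sigma^2$.

Between stages, we use (5) to rewrite $v_k$ at half the width. Each active pair creates at most seven active pairs. The bound $3\sigma^2$ is preserved, because the even and the odd coefficients in (5) each sum to one.

Put
$$x=w/w_*,\qquad M=\sqrt x\,P/\sigma .$$
We will maintain that $\lesssim M$ pairs are active at the start of each stage. This holds at the first stage of a phase, where $\lesssim n$ pairs exist and $M\gtrsim P^{3/2}\sigma_0^{-7/4}\gtrsim n$. The coefficients at the start of a stage therefore sum to at most $A=C_1\sqrt x\,P\sigma$, for a constant $C_1$.

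**Step 4: One stage.** Treat the eight residue classes of $z$ modulo 8 in turn. For an active pair $(k,z)$ in the current class, let $F_{kz}(\xi,c)$ be the change in $\tilde S$ caused by adding $\xi\beta_{wz}$ to $Y_k$ and resetting $c_{kz}$ to $c$. Windows in one class are disjoint, so these changes add. The equation for $s_k$ gives $\partial_cF_{kz}=\frac12\partial_\xi^2F_{kz}$. We now verify the remaining hypothesis of Lemma 2.

If all $|\xi_{kz}|\le2\sqrt A$, then one class changes $Y_k'$ by at most
$$O(\sqrt A/w)\lesssim\sqrt{P\sigma}/w_*\lesssim\sqrt P/n\lesssim n^{-1/16},$$
where we used $\rho\le\sigma/n$. Since $w\ge n$, it changes $Y_k''$ by $O(n^{-17/16})$. The whole construction treats $O(\log^2n)$ classes. For large $n$, every state under consideration therefore satisfies the second bound in (3), as well as $|Y_k'|\le\frac12$ and $|Y_k''|\le1/\sigma_0$.

The component of $\partial_\xi F_{kz}$ for port $l$ is
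$$\Gamma(t)=\beta_{wz}(t)\,\partial_us_k(u(t),v(t)),$$
where $u(t)=t+Y_k(t)+\xi\beta_{wz}(t)-\theta_{kl}$ and $v$ is the modified variance. We have $\frac12\le u'\le\frac32$ and $|u''|\le1/\sigma$. Since $w\ge\sigma$, we also have $|\beta_{wz}^{(j)}|\lesssim\sigma^{-j}$ and $|v^{(j)}|\lesssim\sigma^{2-j}$ for $j=0,1,2$. The chain rule, the equation for $s_k$ and (4) give
$$|\Gamma|\lesssim\sigma^{-1}\Omega_k(u),\qquad|\Gamma''|\lesssim\sigma^{-3}\Omega_k(u).$$
Integrating over the window, whose length is $6w\gtrsim a_k$, yields
$$\|\Gamma\|\lesssim\sqrt{w\rho}/\sigma,\qquad\|\Gamma''\|\lesssim\sqrt{w\rho}/\sigma^3 .$$

If $w>w_*$, let $W$ consist of the $L$-tuples of trigonometric polynomials of degree at most $M$ on the circle. Its dimension is $\lesssim M$. By Parseval's identity, $\Gamma$ lies within $(P/M)^2\|\Gamma''\|$ of such a polynomial. If $w=w_*$, let $W=\{0\}$. In both cases Lemma 2 applies with
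$$\delta\lesssim\frac{\sqrt{w\rho}}{x\sigma}.$$

If $w>w_*$, the stage leaves at most $16\dim W\lesssim M$ active pairs. This bound does not depend on how many were active before, so the claim in Step 3 holds at the next stage with a uniform constant. If $w=w_*$, no active pair remains and the phase is complete.

Let $\delta\tilde S$ and $\delta Y_k$ denote the changes made by one class. Lemma 2 and $\|\beta_{wz}'\|^2\lesssim1/w$ give
$$\|\delta\tilde S\|^2\lesssim\frac{w\rho A}{x^2\sigma^2}\lesssim P\sqrt n\,\sqrt{\rho/x},\qquad\sum_k\|(\delta Y_k)'\|^2\lesssim\frac Aw\lesssim\frac P{\sqrt n}\,\sqrt{\rho/x}.\tag{6}$$

**Step 5: Summation.** Both $x$ and $\sigma$ run over powers of two, and $\rho$ decays geometrically on both sides of $\sigma=n$. The sum of $(\rho/x)^{1/4}$ over all stages is therefore bounded. The triangle inequality and (6) give the first bound in (3), and also $\|\tilde S\|^2\lesssim P\sqrt n$.

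At the end $v_k=1$, and it remains to remove the smoothing. Put $\ell=\log n$. Since $Y_k'\ge-\frac12$, on the event $|Z|\le\ell$ we have
$$g_{kl}(t-2\ell)+Z/a_k\le g_{kl}(t)\le g_{kl}(t+2\ell)+Z/a_k .$$
Take integer parts and expectations, and sum over $k$. The event $|Z|>\ell$ contributes $o(1)$ in total. Using $T'\le\frac32$, we obtain
$$\tilde S_l(t+2\ell)-3\ell-1\le S_l(t)\le\tilde S_l(t-2\ell)+3\ell+1 .$$
This proves the third bound in (3).

**Step 6: Running time.** In each use of Lemma 2, the number of indices, the quantities $A^{\pm1}$ and $\delta^{\pm1}$, and the derivatives of the $F_j$ that enter the error terms are bounded by a polynomial in $n$. Thus $\eta=n^{-O(1)}$ suffices, and the number of steps is polynomial. The direction $z$ can be taken to be an approximate eigenvector for the least eigenvalue of $G^*G$. Both $z$ and the sign are needed only to inverse-polynomial accuracy, so the required inner products can be computed by Riemann sums. □

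## EC.4. Proof of Proposition 4

Let $K=\min\{m-1,\lfloor\sqrt n\rfloor\}$. Take $K$ *special* ships with
$$\frac1{a_k}=\frac1n\Big(1+\frac k{10K}\Big),\qquad k=1,\dots,K .$$
Add $\lfloor n/2\rfloor$ identical *ordinary* ships whose target makes the fleet balanced. That target is $(\frac12+o(1))n$.

Fix a service with period $P$. Let $x_{kj}$, $j\in\mathbb Z$, be the successive calls of ship $k$ at the first port, and let $d_{kj}=x_{k,j+1}-x_{kj}-a_k$. For $\omega\in\mathbb Z/P$, define
$$D_k=\frac1P\sum_j\min\{d_{kj}^2,n|d_{kj}|\},\qquad z_k(\omega)=\frac{a_k}P\sum_je^{-2\pi\mathrm i\omega x_{kj}}-\mathbf 1_{\omega=0},$$
with both sums taken over one period. We must show that $\sum_kD_k\gtrsim K$. Below, $\omega$ ranges over the band $|\omega|\le\omega_0=3/(2n)$, and $\operatorname{sinc}y=\sin(\pi y)/(\pi y)$.

Every weekly slot is used once and the fleet is balanced. Hence, on the band,
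$$\sum_kz_k(\omega)/a_k=0 .\tag{7}$$

**Each special ship has energy in the band.** The nonnegative kernel $\omega_0\operatorname{sinc}^2(\omega_0t)$ has Fourier transform $(1-|\omega|/\omega_0)_+$. Sum it over the differences of pairs of calls of ship $k$, apply Poisson summation, and bound the sum below by its diagonal terms. With $y=1+z_k(0)\ge0$, this gives
$$y^2+\sum_{\omega\ne0}|z_k(\omega)|^2\ge\omega_0a_ky\ge\tfrac43y .$$
Therefore
$$\sum_\omega|z_k(\omega)|^2\ge(y-1)^2+\big(\tfrac43y-y^2\big)_+\ge\tfrac19 .\tag{8}$$

**Small deviations localize the energy.** For any ship, put
$$E_k=\sum_{j\in\mathbb Z}\mathbf 1_{[x_{kj},\,x_{kj}+a_k)}-1 .$$
Its Fourier coefficients, normalized by $1/P$, satisfy
$$|\hat E_k(\omega)|=|\operatorname{sinc}(\omega a_k)|\,|z_k(\omega)| .\tag{9}$$

The intervals $[x_{kj},x_{k,j+1})$ partition the line. So $E_k$ is a signed sum of indicators of intervals $J_j$, where $J_j$ has endpoints $x_{kj}+a_k$ and $x_{k,j+1}$ and length $|d_{kj}|$. If $d_{kj}>0$, then $J_j$ lies between two consecutive calls. Otherwise it starts at a call and has length at most $n$. Calls of one ship are at least $n/10$ apart, so a window of length $n/3$ meets $O(1)$ of the $J_j$. Moreover,
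$$\int_{\mathbb R}\big|J_j\cap[t,t+n/3]\big|^2\,dt\le n\min\{d_{kj}^2,n|d_{kj}|\}.$$
The moving average of $E_k$ over such windows thus has mean square $\lesssim D_k/n$. On the band, averaging multiplies the modulus of each Fourier coefficient by at least $2/\pi$. Parseval's identity gives
$$\sum_\omega|\hat E_k(\omega)|^2\lesssim D_k/n .\tag{10}$$

**Cancellation is costly.** Fix $\omega$ in the band, and let $k_0$ be a special ship whose frequency $1/a_{k_0}$ is nearest to $|\omega|$. For any other special ship, $|\omega|a_k\le\frac32$ and
$$|\operatorname{sinc}(\omega a_k)|\gtrsim\big||\omega|a_k-1\big|\gtrsim|k-k_0|/K .$$
For an ordinary ship, $|\omega|a_k\le0.8$, so $|\operatorname{sinc}(\omega a_k)|\gtrsim1$. Consequently
$$\sum_{k\ne k_0}\operatorname{sinc}(\omega a_k)^{-2}\lesssim K^2+n\lesssim n .$$
By (9) and the Cauchy–Schwarz inequality,
$$\Big(\sum_{k\ne k_0}|z_k(\omega)|\Big)^2\lesssim n\sum_k|\hat E_k(\omega)|^2 .$$
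By (7), $|z_{k_0}(\omega)|\lesssim\sum_{k\ne k_0}|z_k(\omega)|$. It follows that $\sum_k|z_k(\omega)|^2\lesssim n\sum_k|\hat E_k(\omega)|^2$. Summing over the band and using (8) and (10) gives $K\lesssim\sum_kD_k$. □

## EC.5. Proof of Theorem 1

**Part (i).** Use variables $q_{ir}\ge0$ only for the pairs with $q^*_{ir}>0$. On each route, order these types by increasing $a_{ir}$. Require each initial partial sum of $q$ in this order to lie between the floor and the ceiling of the same partial sum of $q^*$. Also require $\sum_rq_{ir}\le Q_i$. Subject to these constraints, minimize $\sum_{i,r}(c_i^{\rm fix}-f_{ir})q_{ir}$.

The constrained sets form two laminar families, and the incidence matrix of a union of two laminar families is totally unimodular (Schrijver 2003, Theorem 41.11). An optimal vertex $q$ is therefore integral. Since $q^*$ is feasible,
$$\sum_r\mu_r+\sum_{i,r}(c_i^{\rm fix}-f_{ir})q_{ir}\le B^* .\tag{11}$$

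Summation by parts gives
$$|\vartheta_r-1|=\Big|\sum_i(q_{ir}-q_{ir}^*)/a_{ir}\Big|\le\frac1{\gamma n_r}.$$
The targets $\vartheta_r\tau_{irl}$ thus form a balanced fleet and lie within $O(1)$ of the economic times. Apply Proposition 3 with $\gamma/2$ in place of $\gamma$. All deviations are $o(n_r)$, so Proposition 2 shows that the service is feasible and that
$$\bar\Delta_r\lesssim\mu_r\frac{\min\{m,\sqrt{n_r}\}}{n_r^2}\le\mu_r\frac{\min\{m,\sqrt n\}}{n^2}.$$
The plan costs the left side of (11) plus $\sum_r\bar\Delta_r$. The bound $\sum_r\mu_r\lesssim B^*$ completes part (i).

**A family of instances.** The remaining proofs use routes with two legs of equal length, no port time and no fixed costs. The speed limit requires each leg to take at least $n/20$ weeks. Given $\tau=(\tau_1,\tau_2)$ with $\tau_l\ge n/5$ and $a=\tau_1+\tau_2$, say that a type has *profile* $\tau$ on a route if its leg costs there are
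$$h_l(t)=\frac{\tau_l^{\,b+1}}{(b+1)\,a\,t^b}.$$
At the price $\mu_r=1$, its economic times are $\tau$, and
$$f=\frac b{(b+1)a},\qquad\Delta(t)=\sum_l\frac{\tau_l}a\,\chi\Big(\frac{t_l}{\tau_l}\Big),\qquad\chi(y)=\frac{y^{-b}+by}{b+1}-1 .\tag{12}$$
The function $\chi$ is convex, vanishes at $1$, and satisfies $\chi(y)\gtrsim\min\{(y-1)^2,|y-1|\}$.

**Part (ii).** Take one route and the fleet of Proposition 4. Give ship $k$ the profile $(a_k/2,a_k/2)$, so that the types differ only in fuel price. The fleet is balanced, so $\mu=1$ and $q^*=Q$ satisfy Proposition 1(ii). The instance is $\gamma$-regular, and $B^*=1/(b+1)$.

If a plan leaves a ship idle, then (2) exceeds $B^*$ by at least that ship's value of $f$, which is $\gtrsim1/n$. Otherwise all ships sail. By (12) and convexity, a round trip of duration $a_k+d$ has excess at least
$$\chi(1+d/a_k)\gtrsim\min\{d^2,n|d|\}/n^2 .$$
No round trip is shorter than $n/10$, so Proposition 4 gives $\bar\Delta\gtrsim\min\{m,\sqrt n\}/n^2$. □

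## EC.6. Proof of Theorem 2

We use the instances of EC.5 with $b=2$.

**Part (i).** Take $n/2$ ships of each of two types, with profiles $(a_i/2,a_i/2)$, where
$$a_1=\tfrac n2(1+1/\sqrt3),\qquad a_2=\sqrt3\,a_1 .$$
The fuel prices are in the ratio $1:3$. The fleet is balanced, the instance is $\gamma$-regular, and $B^*=1/3$.

A common schedule with $g\le n$ ships has round trips of $g$ weeks and uses at least $g-n/2$ ships of the second type. It costs at least
$$\frac{a_1^2}3\cdot\frac{\max\{g,\,3g-n\}}{g^3}.$$
This expression is nonincreasing in $g$. Hence $\mathrm{Opt}_1/B^*\ge2a_1^2/n^2=\frac23+\frac1{\sqrt3}>1.244$. Theorem 1 gives $\mathrm{Opt}_2=(1+o(1))B^*$, which proves the claim.

**Part (ii).** We use the following theorem of Petrank (1994). There is a constant $0<\delta<1$ for which this problem is NP-hard: given $3\nu$ elements and a family of triples, with each element in at most three triples, distinguish between the case that $\nu$ triples are disjoint and the case that at most $(1-\delta)\nu$ are. We may assume that every element lies in some triple.

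Create one route per triple, so that $\nu\le|R|\le3\nu$. Create one type with $n/3$ ships for each element, and one reserve type with $(|R|-\nu)n$ ships. On the route of a triple, assign profiles as follows:

- its three elements have profile $(n/3,2n/3)$;
- the reserve type has profile $(2n/3,n/3)$;
- all other elements have profile $(n,n)$.

Set all $\mu_r=1$, so that $\lambda_i=2/(3n)$ for every type. Put the ships of each element on one route whose triple contains it, and fill every route up to $n$ ships from the reserve. This deployment satisfies Proposition 1(ii). The instance is therefore $\gamma$-regular, with $B^*=|R|/3\le\nu$.

If $\nu$ disjoint triples exist, serve their routes with the ships of their elements, and serve all other routes from the reserve. The ships of each route share one profile, so $\mathrm{Opt}_1=B^*$.

Now suppose at most $(1-\delta)\nu$ triples are disjoint, and take any plan of [M1]. Put $\eta=\delta/24$. Call a route *good* if both its leg times are within $\eta n$ of one of the first two profiles and at most $\eta n$ of its ships have a different profile.

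A route that is not good contributes $\gtrsim\eta^2$ to the sums in (2). Indeed, if its leg times are not within $\eta n$ of any of the three profiles, then every round trip has excess $\gtrsim\eta^2$ by (12). Otherwise the route has between $n/2$ and $3n$ ships, and each ship whose profile is not the nearby one contributes $\gtrsim1/n$ to $\bar\Delta_r$. In addition, each ship with profile $(n,n)$ contributes $1/(3n)$ to the second sum in (2). Since the route is not good, more than $\eta n$ of its ships contribute in one of these two ways.

A good route has at least $(1-3\eta)n$ ships of its profile. If this is the first profile, the route uses more than half of the ships of each of its three elements. The triples of such routes are disjoint, so there are at most $(1-\delta)\nu$ of them. The number of good routes with the second profile is at most
$$\frac{|R|-\nu}{1-3\eta}\le|R|-\nu+12\eta\nu .$$
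At least $\delta\nu/2$ routes are therefore not good. Hence $\mathrm{Opt}_1-B^*\gtrsim\delta^3\nu\ge\delta^3B^*$, with an implied constant independent of $n$. For a small absolute constant $\varepsilon>0$, a $(1+\varepsilon)$-approximation of $\mathrm{Opt}_1$ would distinguish the two cases. □
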